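# Nyström Features Attain the Optimal Constant for Product Kernels in Dimension Two and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropic optimal features (EOF) of Ding, Tuo and Shahrampour approximate a product kernel by features attached to a sparse grid. We determine how far the error can be reduced by choosing other nodes. For the Laplace, Brownian sheet and related kernels in every dimension $D\ge2$, we construct $M$ nodes whose Nyström approximation has trace error $1+o(1)$ times that of the best rank-$M$ approximation. This is false for $D=1$. The result gives the exact asymptotic constant for mean-square recovery of the Brownian sheet from point values. It improves on EOF by a factor of about $1.64\times1.71^{D-1}$, and on volume sampling by $\pi^2/4$.

## 1 Introduction

A kernel method becomes cheaper when the kernel is replaced by $M$ features. The most accurate features are the leading eigenfunctions. Many methods instead use features determined by $M$ nodes, as in the Nyström method [2]. The coefficients of such features can be read from $M$ function values.

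Ding, Tuo and Shahrampour [1] select features from a hierarchical basis by an entropy criterion. For their running example, the product Brownian bridge kernel, this gives the Nyström approximation on a sparse grid. Its trace error has the optimal order. What remains to be improved is the constant.

In one dimension, the best nodes lose a factor $\pi^2/6$ against the eigenfunctions. Sparse grids lose a further factor in each additional dimension. We show that from dimension two onward the entire loss can be avoided.

### 1.1 Our Contributions

We prove that Nyström features are asymptotically optimal among all features, with constant one (Theorem 2). For the Brownian sheet with $D\ge2$, the least mean squared error from $M$ point values is therefore

$$
(1+o(1))\,\frac{(\log M)^{2D-2}}{\pi^{2D}\,((D-1)!)^2\,M}.
$$

Optimality with constant one extends to periodic kernels of every mixed smoothness $r\ge1$ (Corollary 3).

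The main step is Theorem 1. Approximating one prescribed integral of the mixed derivative may take many point values. Approximating it on all grid boxes of a given small volume takes only $1+o(1)$ values per box, because the surplus values can be reused by boxes of other aspect ratios. Earlier work is reviewed in Section 6.

## 2 Preliminaries on Kernel Methods

Let $k$ be a continuous positive semidefinite kernel on $[0,1]^D$. Write $\mathcal H_k$ for its reproducing kernel Hilbert space and $\lambda_1\ge\lambda_2\ge\cdots$ for its eigenvalues under Lebesgue measure. The least trace-norm distance from $k$ to a kernel of rank $M$ is

$$\tau_M=\sum_{i>M}\lambda_i .$$

A *design* is a finite set $X$. Its Nyström kernel is $k_X(x,y)=k(x,X)k(X,X)^{+}k(X,y)$. Put

$$
E(X)=\int (k-k_X)(x,x)\,dx,\qquad E_M=\inf_{|X|\le M}E(X).
$$

Then $E_M\ge\tau_M$. The quantity $E(X)$ is also the Bayes generalization error of noiseless regression under the Gaussian prior with covariance $k$.

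We use a third description. Let $\mathcal N_X=\{f\in\mathcal H_k:f|_X=0\}$. Then $E(X)$ is the squared Hilbert–Schmidt norm of the embedding $\mathcal N_X\to L^2$. In particular, $E(X)$ increases with $k$ in the positive semidefinite order.

**Condition 1.** We have $k(x,y)=\prod_{d=1}^Dk_1(x_d,y_d)$, where $H^1_0[0,1]\subset\mathcal H_{k_1}\subset H^1[0,1]$. For some constants $\alpha>0$ and $\beta\ge0$,

$$
\|u\|_{k_1}^2\ge\alpha\!\int u'^2\quad(u\in\mathcal H_{k_1}),\qquad
\|u\|_{k_1}^2\le\alpha\!\int u'^2+\beta\!\int u^2\quad(u\in H^1_0).
$$

The Brownian sheet satisfies this with $\alpha=1$. So do the three examples in [1]: the Laplace kernel $e^{-\omega\|x-y\|_1}$ with $\alpha=1/(2\omega)$, the weighted Sobolev kernel with $\alpha=1/\omega$, and the bridge kernel $k_1(x,y)=\min\{x,y\}-xy$ with $\alpha=1$.

The dimension is fixed in all limits. Logarithms are natural unless a base is shown.

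## 3 Kernel Feature Selection

All measures below are signed and finitely supported in $[0,\infty)^D$. Define

$$S\mu=\sum_x\mu(x)\,\mathbf 1_{[0,x_1]\times\cdots\times[0,x_D]} .$$

Call $\mu$ *balanced* if it sums to zero on every axis-parallel line. In that case $S\mu$ is supported in the bounding box of $\mu$, and translating $\mu$ translates $S\mu$. With $\partial=\partial_1\cdots\partial_D$, a balanced measure on the unit cube satisfies

$$
\sum_x\mu(x)f(x)=\langle\partial f,S\mu\rangle_{L^2}. \tag{1}
$$

Thus the values of $f$ on $X$ determine the inner product of $\partial f$ with each element of

$$V(X)=\{S\mu:\mu\text{ is balanced and supported on }X\}.$$

Fix an integer $q\ge2$. A *cell of shape* $j\in\mathbb N_0^D$ is a box $\prod_d[i_dq^{-j_d},(i_d+1)q^{-j_d})$ in the unit cube, with integer $i_d$. Its *level* is $|j|=\sum_dj_d$. Let $\mathcal C_n$ be the set of cells of level $n$. For $w\in L^2([0,1]^D)$, let $w^R$ be the copy of $w$ on a box $R$, scaled to preserve its norm.

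**Theorem 1.** *Let $D\ge2$ and $w=w_1\otimes\cdots\otimes w_D$ with $w_d\in L^2[0,1]$. There are designs $X_n\subset[0,1]^D$ such that*

$$
|X_n|\le(1+o(1))|\mathcal C_n|,\qquad
\sum_{R\in\mathcal C_n}\operatorname{dist}^2\big(w^R,V(X_n)\big)=o(|\mathcal C_n|).
$$

The next section describes the construction. The remaining proofs are in the supplementary material.

## 4 Asymptotically Optimal Design

We work in the plane with $\|w\|=1$. Fix $0<\varepsilon<1/4$. Let $g$ be an even power of $q$ and $T$ a power of $q$, both to be chosen. Rows and columns are horizontal and vertical lines.

We start with an accurate but expensive design.

**Lemma 1 (seed).** *There are $N\ge g$ and a set $\Gamma\subset[0,1)^2$ of $2N+g-1$ points, lying on $N$ rows and $N$ columns with $q$-adic rational coordinates, such that:*

*(a) Each of the $g$ copies of $w$ on the subsquares of side $g^{-1/2}$ is within squared distance $\varepsilon$ of $V(\Gamma)$.*

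*(b) For every column $c$, some measure $\chi_c$ on $\Gamma$ has zero row sums and has sum $\mathbf 1[c'=c]-1/N$ on each column $c'$.*

*The statement of (b) also holds with rows and columns exchanged.*

Only $g$ degrees of freedom of $\Gamma$ are used in (a). We will reuse its row and column sums at very different aspect ratios. The following definition keeps track of this process.

A *block* is a rectangle $q^{-\kappa}[i,i+1)\times q^{\kappa}[i',i'+1)$ with integers $\kappa$ and $i,i'\ge0$. Cut each side into $T\sqrt g$ equal parts. The $G=gT^2$ copies of $w$ on the resulting pieces are the *atoms* of the block.

A *scheme* consists of the following data.

1. A finite set $X$ with two partitions, called rows and columns.
2. An integer $p\ge1$ and vectors $\mu_1,\dots,\mu_m\in\mathbb R^X$, where $m=Gp$. Each vector sums to zero on every row and every column.
3. An infinite sequence of *layouts*. A layout gives the columns distinct abscissas and the rows distinct ordinates, all nonnegative $q$-adic rationals. It also specifies $p$ blocks, with atoms $a_1,\dots,a_m$.

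The blocks must *diverge* along the sequence. This means that, for any two of them, the area of their bounding box tends to infinity, and the ratio of their widths is identically one or tends to $0$ or $\infty$. Divergence makes the atoms asymptotically orthonormal.

The *efficiency*, *error* and *energy* of a scheme are

$$
\theta=\frac m{|X|},\qquad
\delta=\limsup\frac1m\sum_i\|S\mu_i-a_i\|_{L^2}^2,\qquad
\zeta=\frac1m\sum_i\|\mu_i\|_2^2 .
$$

Since $S\mu_i$ is continuous in the coordinates, coinciding rows or columns can always be separated without changing these quantities.

Taking $T^2$ translates of $\Gamma/T$ gives an initial scheme with one block. It has efficiency $\theta_0=g/|\Gamma|$ and error at most $\varepsilon$.

**Lemma 2 (amplification).** *Take a scheme with efficiency $\theta$ and error $\delta$, and let $\eta>0$. There is a scheme whose rows and columns all have exactly $T$ elements, with*

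$$
\theta'\ge\theta-\eta,\qquad
\sqrt{\delta'}\le\sqrt\delta+\sqrt{2/(\theta T)}+\eta,\qquad
\zeta'\le\eta .
$$

**Lemma 3 (recycling).** *Take a scheme with parameters $\theta,\delta,\zeta$ whose rows and columns all have $T$ elements. There is a scheme with*

$$
\theta'=\frac{g+2N\theta}{g+2N-1},\qquad
\sqrt{\delta'}\le\max\left\{\sqrt\varepsilon,\ \sqrt{\delta+1/N}+C\sqrt\zeta\right\},
$$

*where $C$ depends only on $\Gamma$ and $T$.*

### 4.1 Algorithm: Amplify and Recycle

The parameters are chosen in this order.

1. Choose $g$ with $(1+3\log(1/\varepsilon))/g\le\varepsilon$, and take $\Gamma$ from Lemma 1.
2. Set $t=\lceil(1+2N/g)\log(1/\varepsilon)\rceil$. Since $N\ge g$, we have $t/N\le\varepsilon$.
3. Choose $T$ large, and then $\eta$ small.
4. Starting from the initial scheme, apply Lemma 2 followed by Lemma 3, and repeat for $t$ rounds.

First disregard the terms that vanish as $\eta\to0$ and then $T\to\infty$. Each round multiplies an upper bound for $1-\theta$ by $2N/(g+2N)$, and adds $1/N$ to the bound for $\delta$. After $t$ rounds these bounds are at most $\varepsilon$ and $2\varepsilon$.

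Neither $t$ nor $\theta_0$ depends on $T$ or $\eta$. Step 3 can therefore be carried out so that the final scheme satisfies

$$
\theta\ge1-2\varepsilon,\qquad\delta\le3\varepsilon. \tag{2}
$$

Theorem 1 follows by packing copies of this scheme and then adding one coordinate at a time.

## 5 Generalization Bound

**Theorem 2.** *If $D\ge2$ and Condition 1 holds, then*

$$
E_M\sim\tau_M\sim\frac{(\log M)^{2D-2}}{\alpha^D\,\pi^{2D}\,((D-1)!)^2\,M}.
$$

**Corollary 3.** *Let $D\ge2$ and $r\ge1$. For the periodic kernel with Fourier coefficients $\prod_d\max\{1,2\pi|\xi_d|\}^{-2r}$, $\xi\in\mathbb Z^D$, we also have $E_M\sim\tau_M$.*

Under these priors, $M$ well-chosen noiseless labels are thus asymptotically as informative as $M$ arbitrary linear measurements.

## 6 Related Literature

**Sparse grids and random fields.** The bound $E_M\ge\tau_M$ goes back to Micchelli and Wahba [3]. For the Brownian sheet, Papageorgiou and Wasilkowski [4] analyzed $\tau_M$, and Woźniakowski [5] showed that hyperbolic cross points attain its order. Müller-Gronbach [6] studied asymptotic constants for hyperbolic cross designs. Ritter [7] surveys this subject. The EOF nodes of [1] belong to this family.

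**Column selection and volume sampling.** Guruswami and Sinop [8] showed that $n\ge m$ columns achieve the best rank-$m$ error within a factor $(n+1)/(n+1-m)$. Dereziński, Khanna and Mahoney [9] obtained constant factors at equal rank under polynomial eigenvalue decay. Belhadji, Bardenet and Chainais [10] developed continuous volume sampling. We use the argument of [8, 10] to remove a small number of leftover directions.

**Function values and linear information.** Dolbeault, Krieg and Ullrich [11] proved sharp worst-case comparisons up to constants. Our criterion is the average case, and our subject is the constant itself.

**Borrowed tools.** The subsampling step in Lemma 2 is the greedy removal argument of de Hoog and Mattheij [12] and Avron and Boutsidis [13]. The packing step uses Kahn's form [14] of the Frankl–Rödl–Pippenger theorem.

*To our knowledge, the asymptotic constant of $E_M$ was not previously known for these kernels in any dimension $D\ge2$.*

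## 7 Comparison of Constants

We compare methods for the bridge kernel, for which the EOF expansion is complete. Volume sampling draws $X$ with density proportional to $\det k(X,X)$, so it too favors designs of high entropy. The table gives the limit of the error divided by $\tau_M$, as derived in Supplement D.

| Design | Limit | $D=2$ | $D=3$ | $D=8$ |
|---|---|---|---|---|
| EOF, complete levels | $\frac{\pi^2}{6}\big(\frac{\pi^2}{12\log^22}\big)^{D-1}$ | 2.82 | 4.82 | 70.9 |
| Volume sampling, in expectation | $\pi^2/4$ | 2.47 | 2.47 | 2.47 |
| Theorem 2 | $1$ | 1 | 1 | 1 |

The first row is exactly the factor by which the trace error of EOF can be improved. No set of $M$ features does better, and a change of nodes achieves it.

## 8 Conclusion

For product kernels in dimension at least two, restricting features to those generated by nodes costs nothing in the leading term of the trace error. The result is asymptotic. Our designs use extremely separated scales and exact observations, and we claim neither a practical convergence rate nor the sparsity of EOF. The best constants under noise and in operator norm are not determined here.

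# Supplementary Material

## A Proofs of Lemmas 1–3

**Proof of Lemma 1.** For a path $(x_0,y_0),\dots,(x_{N-1},y_{N-1})$, put

$$
\sigma_i=(-1)^i(\delta_{x_i}-\delta_{x_{i-1}})\otimes(\delta_{y_i}-\delta_{y_{i-1}}).
$$

This measure is balanced. The function $S\sigma_i$ is a signed indicator of the rectangle whose diagonal is step $i$. Traversing the other diagonal reverses the sign. In $\sigma_i+\sigma_{i+1}$, the masses at $(x_i,y_i)$ cancel.

Each of the $g$ targets can be approximated arbitrarily well by a constant times a finite signed sum of rectangle indicators. Traverse these rectangles along the diagonals that give the required signs. Connect them by horizontal and vertical steps, which have zero area. This produces one path with $g$ consecutive nonempty stretches, one for each target. Perturb it so that the $x_i$ are distinct $q$-adic rationals in $[0,1)$, and likewise the $y_i$.

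Let $\Gamma$ consist of the $2(N-1)$ points $(x_i,y_{i-1})$ and $(x_{i-1},y_i)$, together with the $g+1$ endpoints of the stretches. The sum of the $\sigma_i$ over any stretch is supported on $\Gamma$. This proves (a).

View the points of $\Gamma$ as edges between columns and rows. The first $2(N-1)$ edges form two paths covering all vertices, and $(x_0,y_0)$ joins them. On a connected bipartite graph, any vertex sums with equal totals on the two sides can be realized on a spanning tree. This proves (b). ∎

For amplification we need the following lemma.

**Lemma 4 (subsampling; cf. [12, 13]).** *Let $\Omega$ be finite, let $\mathcal V\subset\mathbb R^\Omega$ have dimension $d$, and let $d\le n\le|\Omega|$. For any finite family $\nu_i\in\mathbb R^\Omega$, there are a set $Y$ of size $n$ and vectors $\nu_i'$ supported on $Y$ such that*

$$
\nu_i'-\nu_i\perp\mathcal V,\qquad
\sum_i\|\nu_i'\|_2^2\le\frac{|\Omega|-d+1}{n-d+1}\sum_i\|\nu_i\|_2^2 .
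$$

*Proof.* Let $U$ have orthonormal columns spanning $\mathcal V$, with rows $u_y^{\mathsf T}$. Put $A_Y=\sum_{y\in Y}u_yu_y^{\mathsf T}$ and $W=\sum_iU^{\mathsf T}\nu_i\nu_i^{\mathsf T}U$. When $A_Y$ is invertible, the least possible value of $\sum_i\|\nu_i'\|_2^2$ is $\Phi(Y)=\operatorname{tr}(WA_Y^{-1})$.

Removing $y$ increases $\Phi$ by

$$\frac{u_y^{\mathsf T}A_Y^{-1}WA_Y^{-1}u_y}{1-u_y^{\mathsf T}A_Y^{-1}u_y}.$$

Numerators and denominators are nonnegative, with sums $\Phi(Y)$ and $|Y|-d$. If $|Y|>d$, some removal therefore preserves invertibility and multiplies $\Phi$ by at most $(|Y|-d+1)/(|Y|-d)$. Start from $\Omega$ and multiply these factors. ∎

In the next two proofs, each old layout gives a new one that depends on a large power $\rho$ of $q^3$. Limits in $\rho$ are taken with the old layout fixed. We then let $\rho$ grow fast enough along the sequence of layouts.

**Proof of Lemma 2.** Write $K=|X|$ and fix a large integer $B$.

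*Labels.* Choose $x\in X$ uniformly. Then choose $u$ uniformly in its column and $v$ uniformly in its row. Both $u$ and $v$ are uniform on $X$. Take $B$ independent triples $(x^b,u^b,v^b)$, defined on a sufficiently large finite uniform probability space $\Omega$. Each variable

$$\pi_b=(u^1,\dots,u^{b-1},x^b,v^{b+1},\dots,v^B)$$

is uniform on $X^B$. The columns of $\Omega$ are the fibers of $\mathbf u=(u^1,\dots,u^B)$. Its rows are the fibers of $\mathbf v=(v^1,\dots,v^B)$.

For every $b$, every value $z$ of the $B-1$ labels in $\pi_b$, and every $i\le m$, define

$$
\nu_{b,z,i}=\frac{K^B}{|\Omega|}\,\mu_i(x^b)\,\mathbf 1[(u^{<b},v^{>b})=z].
$$

There are $mBK^{B-1}$ such vectors, and $\|\nu_{b,z,i}\|_2^2=K^B\|\mu_i\|_2^2/|\Omega|$.

The image of $\nu_{b,z,i}$ under $(\mathbf u,\mathbf v)$ is an average of copies of $\mu_i$. To obtain one copy, fix all triples other than the $b$-th consistently with $z$. Then fix one label for each old column and one for each old row. In particular, $\nu_{b,z,i}$ has zero row and column sums.

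*Subsampling.* Let $\mathcal V$ be spanned by the functions of any one of $\pi_1,\dots,\pi_B,\mathbf u,\mathbf v$. Its dimension is between $1$ and $(B+2)K^B$. Apply Lemma 4 with

$$|Y|=(B+2+\lceil\sqrt B\rceil)K^B .$$

The vectors $\nu'_{b,z,i}$ retain zero row and column sums. Their mean squared norm is at most $\zeta/\sqrt B$. Their number divided by $|Y|$ tends to $\theta$ as $B\to\infty$.

*Layouts.* Number the elements of $X$ by distinct nonnegative integers $\iota(x)$. Write $(x_1,x_2)$ for the old position of $x$. Place an element of $\Omega$ at

$$
\left(\sum_b\rho^{-b}\big(x^b_1+\rho^{-2/3}\iota(u^b)\big),\quad
\sum_b\rho^{b}\big(x^b_2+\rho^{-2/3}\iota(v^b)\big)\right). \tag{3}
$$

The abscissa depends only on $\mathbf u$, and the ordinate only on $\mathbf v$.

For each $(b,z)$, dilate the old blocks by $(\rho^{-b},\rho^b)$. Translate them by the terms of (3) with indices below $b$ in the abscissa and above $b$ in the ordinate. For large $\rho$ the results are blocks, and they diverge. Indeed, different $b$ give diverging widths, while different $z$ give a relative displacement of order at least $\rho^{1/3}$.

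After this dilation and translation are undone, each copy of $\mu_i$ described above converges to its old position. Hence $S\nu_{b,z,i}$ is within $o(1)$ of the corresponding copy of $S\mu_i$.

It remains to show that $S(\nu'-\nu)\to0$. Split each side of the rectangle anchored at the origin into the $2B$ increments in (3), in decreasing order of the power of $\rho$. This splits the rectangle into $4B^2$ pieces. Consider a piece with index $b$ in the abscissa and $b'$ in the ordinate. Its area is $O(\rho^{-1/3})$ except in the following cases.

| Abscissa increment | Ordinate increment | Range | Piece is determined by |
|---|---|---|---|
| position | position | $b'\ge b$ | $\pi_b$ |
| position | label | $b'\ge b+1$ | $\pi_b$ |
| label | position | $b'\ge b+1$ | $\pi_{b'}$ |
| label | label | $b'\ge b+2$ | $\pi_{b+1}$ |

The listed pieces cancel exactly, because $\nu'-\nu\perp\mathcal V$. The others tend to zero in $L^2$, because $\nu'$ and $\nu$ do not depend on $\rho$. We have obtained a scheme on $Y$ with error at most $\delta$.

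*Rows and columns of size $T$.* There are at most $K^B$ rows and $K^B$ columns. Add $O(TK^B)$ elements with zero coefficients, using new rows or columns if necessary, so that all sizes are divisible by $T$. This changes the efficiency by $o(1)$ as $B\to\infty$. Split every row and column into groups of size $T$.

Regard the family $\nu'$ as a linear map from atom coefficients to $\mathbb R^Y$. Let $P$ be the orthogonal projection onto the coefficient vectors whose images sum to zero on every group. Its corank is at most $2|Y|/T$. Replace $\nu'$ by $\nu'P$, and take the groups as the new rows and columns.

The energy does not increase. By asymptotic orthonormality of the atoms and the Hilbert–Schmidt triangle inequality, the square root of the error increases by at most $\sqrt{2/(\theta'T)}$. A large $B$ proves the lemma. ∎

**Proof of Lemma 3.** Call the given set $Y$. Scale $\Gamma$ into $[0,1/T)^2$, renormalizing the measures in Lemma 1(a). Let

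$$X'=Y\times\Gamma\times Y .$$

The column of $(r,x,l)$ is $(r,\operatorname{col}x,\operatorname{col}l)$. Its row is $(\operatorname{row}r,\operatorname{row}x,l)$.

Number the elements within each column of $Y$ by $s(r)\in\{0,\dots,T-1\}$. Similarly, number those within each row by $s'(l)$. Place $(r,x,l)$ at

$$
\Big(\rho r_1+\frac{s(r)}T+x_1+\frac{l_1}\rho,\quad
\frac{r_2}\rho+x_2+\frac{s'(l)}T+\rho l_2\Big).
$$

We use three families of measures.

*First family.* For each $(r,l)$, take $\delta_r\otimes\gamma\otimes\delta_l$, where $\gamma$ ranges over the $g$ measures from Lemma 1(a). These are balanced. Up to shifts of size $O(1/\rho)$, they approximate all atoms of the unit squares with corners $(\rho r_1,\rho l_2)$. This gives $g|Y|^2$ atoms, each with squared error at most $\varepsilon+o(1)$.

*Second family.* For $r\in Y$, a column $c$ of $\Gamma$, and $i\le m$, take $\delta_r\otimes\chi_c\otimes\mu_i$. Its column sums vanish because those of $\mu_i$ do. Its row sums vanish because those of $\chi_c$ do.

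The target is the atom $a_i$, dilated by $(1/\rho,\rho)$ and translated horizontally by $\rho r_1+s(r)/T+c$. Here $c$ also denotes the abscissa of the column. Write $a_i^c$ for this target and $e_i^c$ for the corresponding copy of $S\mu_i-a_i$.

First omit the shifts $s'(l)/T$. The vertical shifts $r_2/\rho+x_2$ are negligible at scale $\rho$. The error is then, up to $o(1)$,

$$
\sum_{c'}\Big(\mathbf 1[c'=c]-\frac1N\Big)e_i^{c'}-\frac1N\sum_{c'}a_i^{c'} .
$$

Different $c'$ have disjoint supports for large $\rho$. The two sums are orthogonal, since the coefficients in the first add up to zero. The squared norm is therefore at most $\|S\mu_i-a_i\|^2+1/N$.

Now restore the shifts. For each $l$, this adds $\mu_i(l)$ times the difference of two vertical translates of $\chi_c$. That difference is balanced. Its image under $S$ is bounded by $\|\chi_c\|_1$ and supported in a rectangle with sides at most one.

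For large $\rho$, the rectangles belonging to different rows of $Y$ are disjoint. Each row has $T$ elements. By Cauchy–Schwarz, the total change has squared norm at most

$$T\,\|\chi_c\|_1^2\,\|\mu_i\|_2^2 .$$

Thus this family has $N|Y|m$ atoms and root mean squared error at most $\sqrt{\delta+1/N}+C\sqrt\zeta$ in the limit.

*Third family.* Exchange the two coordinates and the two factors $Y$ in the second construction.

For large $\rho$, all target rectangles are blocks. The three families have widths of orders $1$, $1/\rho$ and $\rho$. Within a family, different copies separate relative to their size. Within a copy, the old divergence is preserved. We therefore have a scheme.

It has $(g+2N\theta)|Y|^2$ atoms and $(g+2N-1)|Y|^2$ elements, as required. ∎

## B Proof of Theorem 1

We may assume that each $\|w_d\|=1$. In a hypergraph with nonnegative edge weights, the *load* of a vertex or pair is the total weight of the edges containing it.

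**Matching theorem [14].** *For every $p$ and $\varepsilon>0$ there is $\gamma>0$ with the following property. Suppose a $p$-uniform hypergraph has total edge weight $W$, vertex loads at most $1$, and pair loads at most $\gamma$. Then it has at least $(1-\varepsilon)W$ disjoint edges.*

### B.1 The plane

Take a scheme satisfying (2), with $p$ blocks. Choose $h$ so that translating an atom by at most $q^{-h}$ times the sides of its block changes it by at most $\varepsilon$ in squared norm. Put $Q=q^{2hp}$, and fix a large integer $L$.

By divergence, we can choose $L$ layouts, each with mean squared error at most $4\varepsilon$, with these properties.

- The bounding areas of pairs of blocks exceed $100$. Those in each layout exceed $100$ times those in all earlier layouts.
- Write the block widths as $q^{-\kappa_1},\dots,q^{-\kappa_p}$. Every nonzero $|\kappa_a-\kappa_b|$ exceeds $h$ plus the largest such difference in earlier layouts.

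*Placements.* For a layout and an integer $j$, consider

$$x\mapsto z+(q^{-j}x_1,\ q^{-(n-j)}x_2).$$

Allow those $j$ for which every $j+\kappa_a$ lies in $[0,n]$. Choose $z$ uniformly in $[0,1)^2$, subject to the following condition for every $a$. The $h$ base-$q$ digits of $z_1$ after position $j+\kappa_a$ vanish, and so do the $h$ digits of $z_2$ after position $n-j-\kappa_a$. This condition has probability at least $1/Q$.

Each placed block is then within relative distance $q^{-h}$ of a cell in $\mathcal C_n$, taken modulo one for now. Round it to that cell. Give the placements for each layout and each $j$ total weight $q^n/(pL)$. The total weight is $(1-o(1))|\mathcal C_n|/p$.

*Vertex loads.* Fix a shape, excluding a bounded number at the two ends. Let $f_{a,\ell}$ be the density of the rounded block $a$ in layout $\ell$, relative to the uniform distribution on cells of this shape. It has mean one and is at most $Q$. The vertex load is

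$$\frac1{pL}\sum_{a,\ell}f_{a,\ell}.$$

Up to a translation, $f_{a,\ell}$ is determined by the digit conditions at coarser scales. Measured in cells, it has period $q^s$ in each direction, where $s$ is the largest difference of width exponents in layout $\ell$. For $\ell'>\ell$, the function $f_{a,\ell'}$ is constant on the squares of a translated grid of side $q^s$. These two functions are therefore uncorrelated.

It follows that the load has mean one and standard deviation at most $Q/\sqrt L$. On the excluded shapes it is at most $Q$.

*Pair loads.* Discard placements whose points or blocks leave the unit square. They carry an $o(1)$ fraction of the weight. Each remaining placement gives an edge of $p$ distinct cells.

Rounding changes a bounding area by a factor of at most nine. A pair of cells therefore determines the layout, so its load is at most $Q/L$.

*Packing.* Divide the weight of each edge by the largest load among its vertices, if that load exceeds one. The weight lost is at most

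$$\sum_R(\operatorname{load}(R)-1)_+\le\big(Q/\sqrt L+o(1)\big)|\mathcal C_n|.$$

Take $L$ large, and then $n$ large. The matching theorem gives placements whose rounded blocks are distinct and cover at least $(1-2\varepsilon)|\mathcal C_n|$ cells.

The union of these placements has at most $G|\mathcal C_n|/(1-2\varepsilon)$ points. The atoms of the covered cells have mean squared distance $O(\varepsilon)$ from its space $V$. Every other atom has distance at most one.

Finally, the atoms of all cells in $\mathcal C_n$ are the functions $w^R$ at level $n+\log_qG$, apart from a bounded number of shapes. Since $\varepsilon$ is arbitrary, the theorem holds for $D=2$.

### B.2 Higher dimensions

For a finite set $J$ of shapes of equal level, let $\mathcal C_J$ be the set of cells with those shapes. Call $J$ a *tile* if integer translates of it partition $\{j\in\mathbb Z^D:\sum_dj_d=0\}$. We prove the following by induction.

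*For each $\varepsilon>0$, there are a tile $J$ and a design $X\subset[0,1]^D$ such that $|X|\le(1+\varepsilon)|\mathcal C_J|$ and the mean of $\operatorname{dist}^2(w^R,V(X))$ over $\mathcal C_J$ is at most $\varepsilon$.*

For $D=2$ this is B.1. For $D\ge3$, take such a tile $J'$ and design $Y$ for $w'=w_2\otimes\cdots\otimes w_D$. Write the points of $Y$ as $y=(y_2,z)$, with $z\in[0,1]^{D-2}$.

Apply the planar theorem to each function $v_y=w_1\otimes\mathbf 1_{[0,y_2]}$, at a common large level $n$. We obtain designs $X_y$ and balanced measures $\nu_{y,R}$ on them. The mean of $\|S\nu_{y,R}-v_y^R\|^2$ over planar cells $R$ is $o(1)$.

Let $K$ be a large power of $q$, chosen before $n$. Put $I=\{0,\dots,K-1\}^{D-2}$ and

$$X=\bigcup_{y=(y_2,z)\in Y}X_y\times(z+I).$$

For $i\in I$, let $b_i=\bigotimes_d(\delta_{i_d}-K^{-1}\sum_{s<K}\delta_s)$. This measure is balanced, and $\|b_i-\delta_i\|_2^2\le D/K$. If $\mu$ is balanced on $Y$, then

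$$\sum_{y=(y_2,z)}\mu(y)\,\nu_{y,R}\otimes(\delta_z*b_i)$$

is balanced on $X$. Up to an error whose mean square over $R$ is $o(1)$, its image under $S$ is

$$\sum_{i'\in I}b_i(i')\,(w_1\otimes S\mu)^{R\times(i'+[0,1)^{D-2})}.$$

Choose $S\mu$ to be the projection of $(w')^{R'}$ onto $V(Y)$, for $R'\in\mathcal C_{J'}$. Rescale the last $D-2$ coordinates by $1/K$. We obtain approximations to $w$ on all cells with shapes

$$
(j,\ n-j+j_2',\ j_3'+\log_qK,\dots,j_D'+\log_qK),\qquad0\le j\le n,\quad j'\in J'.
$$

Their mean squared error is $O(\varepsilon+D/K)+o(1)$. The number of points per cell is at most $1+\varepsilon+o(1)$. After the second coordinate is deleted, these shapes form the product of an interval and a tile. They therefore form a tile, which completes the induction.

To finish, partition the integer vectors with coordinate sum $n$ into translates $j+J$. Those with $j\ge0$ contain all but $O(n^{D-2})$ of the shapes of level $n$. For each such translate, place a scaled copy of $X$ in every cell of shape $j$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

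## C Proofs of Theorem 2 and Corollary 3

We need the following lemma.

**Lemma 5 (cf. [8, 10]).** *Suppose a closed subspace of codimension at most $m$ in $\mathcal N_X$ embeds in $L^2$ with squared Hilbert–Schmidt norm at most $A$. For each $n\ge m$, some set $Z$ of at most $n$ points satisfies*

$$E(X\cup Z)\le\frac{n+1}{n+1-m}\,A .$$

*Proof.* The eigenvalues of $k-k_X$ beyond the first $m$ sum to at most $A$. Let $s_n$ be the $n$-th elementary symmetric function of all its eigenvalues. If $s_n=0$, fewer than $n$ points give zero error.

Otherwise draw $Z$ with density proportional to $\det\,(k-k_X)(Z,Z)$. These determinants integrate to $n!\,s_n$. The Schur complement formula then gives

$$\mathbb E\,E(X\cup Z)=(n+1)s_{n+1}/s_n. \tag{4}$$

Every set of $n+1$ indices contains at least $n+1-m$ indices greater than $m$. Hence $(n+1-m)s_{n+1}\le As_n$. ∎

**Proof of Theorem 2.** Rescale so that $\alpha=1$, and put

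$$c(s)=\frac{(\log s)^{D-1}}{\pi^D(D-1)!}.$$

The number of positive integer vectors with $\prod_d\pi i_d\le s$ is asymptotic to $c(s)s$. This remains true if all $i_d$ must exceed a fixed constant. By Condition 1, the $i$-th eigenvalue of $k_1$ is at least $1/(\pi^2i^2+\beta)$. Consequently

$$E_M\ge\tau_M\ge(1-o(1))\,c(M)^2/M .$$

For the upper bound, fix a small $\varepsilon>0$. Condition 1 and boundedness of evaluation at zero give

$$\|u\|_{k_1}^2\ge(1-\varepsilon)\Big(\int u'^2+u(0)^2/C_\varepsilon\Big).$$

Thus $(1-\varepsilon)k_1\preceq C_\varepsilon+\min\{x,y\}$. At the cost of a factor $(1-\varepsilon)^{-D}$, we may take $k_1=C_\varepsilon+\min\{x,y\}$.

*A basis.* Fix a large $q$. Consider the piecewise linear functions with mesh $1/q$ that vanish at $0$ and $1$. Choose a basis $\varphi_1,\dots,\varphi_{q-1}$ that is orthonormal in $H_0^1$, orthogonal in $L^2$, and ordered by decreasing $L^2$ norm. The min-max principle gives $\|\varphi_i\|_{L^2}\le1/(\pi i)$.

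An orthonormal basis of $\mathcal H_{k_1}$ is

$$\sqrt{C_\varepsilon},\qquad x,\qquad q^{-j/2}\varphi_i(q^jx-l)\quad(j\ge0,\ 0\le l<q^j,\ 1\le i<q).$$

Assign these functions the weights $1$, $1$ and $\pi iq^j$. Take tensor products $\psi$, and multiply the weights to obtain $\omega(\psi)$. Call $\psi$ *regular* if all its factors are of the third kind. Then $\|\psi\|_{L^2}\le1/\omega(\psi)$ for regular $\psi$. For the others the same bound holds up to a constant.

*Counting.* For $y\ge1$, summing a geometric series gives

$$
y-1\le\sum_{n\ge0}\sum_{1\le i<q}q^n\mathbf 1[q^ni\le y]\le y+q^{\lfloor\log_qy\rfloor}\le2y. \tag{5}
$$

In particular, $\sum_{1\le i<q}q^{\lfloor\log_q(y/i)\rfloor}\le2y$ for $y\ge q$. The number of regular functions of weight at most $s$ is

$$
F(s)=\sum_{i\in\{1,\dots,q-1\}^D}\ \sum_{n\ge0}\binom{n+D-1}{D-1}q^n\,\mathbf 1\Big[q^n\prod_d\pi i_d\le s\Big].
$$

As $s\to\infty$, the binomial coefficient may be replaced by $(\log_qs)^{D-1}/(D-1)!$. Apply (5) to the sum over $n$ and $i_1$, and its stated consequence to the sum over $i_2$. Since $\sum_{i<q}1/i=\log q+O(1)$, we obtain

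$$F(s)=\big(1+O(\eta)+o(1)\big)c(s)s,\qquad\eta=1/\log q .$$

The number of other basis functions of weight at most $s$ is $O_q(s\log^{D-2}s)$.

Choose $U$ with $c(U)U=M$. Partial summation gives

$$
\sum_{\omega(\psi)>U}\|\psi\|_{L^2}^2\le\big(1+O(\eta)+o(1)\big)\frac{c(M)^2}M. \tag{6}
$$

*The design.* Let $\Psi$ be the set of regular functions with $\varepsilon U<\omega(\psi)\le U$. Their mixed derivatives form a bounded number of complete families $\{w^R:R\in\mathcal C_n\}$. Here $w=\bigotimes_d\varphi'_{i_d}$, and $n\to\infty$ with $M$.

Take the union $X$ of the designs that Theorem 1 gives for these families. Then $|X|\le(1+O(\eta)+o(1))M$. Let $P$ be the projection in $\mathcal H_k$ onto the span of $\Psi$. For regular $\psi$ we have $\langle f,\psi\rangle_k=\langle\partial f,\partial\psi\rangle_{L^2}$. So (1) gives

$$
\|P|_{\mathcal N_X}\|_{\rm HS}^2\le\sum_{\psi\in\Psi}\operatorname{dist}^2(\partial\psi,V(X))=o(M). \tag{7}
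$$

The embedding of $\operatorname{span}\Psi$ in $L^2$ has squared Hilbert–Schmidt norm $O(M/(\varepsilon U)^2)$. Its squared operator norm is therefore $O(\varepsilon^{-3}U^{-2})$ on some subspace $W$ of codimension at most $\varepsilon M$.

Restrict $\mathcal N_X$ by two requirements. First, $Pf\in W$. Second, $f$ is orthogonal to all basis functions outside $\Psi$ of weight at most $U$. These are $O(\varepsilon)M$ linear conditions.

On this subspace, (7) shows that $f\mapsto Pf\in L^2$ has squared Hilbert–Schmidt norm $o(M/U^2)=o(c(M)^2/M)$. The remainder $f-Pf$ is controlled by (6).

Apply Lemma 5 with $n=\lceil\sqrt\varepsilon M\rceil$. The resulting design has at most $(1+O(\eta+\sqrt\varepsilon))M$ points, and its error is at most $(1+O(\eta+\sqrt\varepsilon))c(M)^2/M$. Since $c$ is slowly varying, letting $q\to\infty$ and $\varepsilon\to0$ completes the proof. ∎

**Proof of Corollary 3.** The kernel with $r=1$ satisfies Condition 1. Let $\lambda_i\sim c(i)^2/i^2$ be its eigenvalues. Take designs of size at most $M$ with $E(X)-\tau_M=o(M\lambda_M)$.

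In the eigenbasis, the diagonal entries of $k-k_X$ are $\lambda_i(1-\ell_i)$, where $0\le\ell_i\le1$ and $\sum_i\ell_i\le M$. Hence

$$E(X)-\tau_M\ge\sum_{i\le M}(\lambda_i-\lambda_M)(1-\ell_i).$$

For fixed $\varepsilon>0$, it follows that $\sum_{i\le(1-\varepsilon)M}\lambda_i(1-\ell_i)=o(M\lambda_M)$.

The kernel of order $r$ has the same eigenfunctions, with eigenvalues $\lambda_i^r$. If the first $\lfloor\varepsilon M\rfloor$ coefficients of $f$ vanish, its norms of orders $1$ and $r$ satisfy

$$\|f\|_{(1)}^2\le\lambda_{\lfloor\varepsilon M\rfloor}^{r-1}\|f\|_{(r)}^2 .$$

On the corresponding subspace of $\mathcal N_X$, the first $(1-\varepsilon)M$ coefficients therefore contribute $o(M\lambda_M^r)$ to the squared Hilbert–Schmidt norm. The others contribute at most

$$\sum_{i>(1-\varepsilon)M}\lambda_i^r=(1+O(\varepsilon)+o(1))\sum_{i>M}\lambda_i^r .$$

The last sum is of order $M\lambda_M^r$. Apply Lemma 5 as before. ∎

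## D The Constants in Section 7

**EOF.** Take $q=2$. Each shape $j$ has $2^{|j|}$ tensor hat functions of height one. Each has coefficient $4^{-D}2^{-|j|}$ in the kernel expansion and squared $L^2$ norm $3^{-D}2^{-|j|}$. Keeping all levels up to $n$ gives

$$
M\sim\frac{2^{n+1}n^{D-1}}{(D-1)!},\qquad
E(X)=12^{-D}\sum_{|j|>n}2^{-|j|}\sim\frac{12^{-D}\,2^{-n}n^{D-1}}{(D-1)!}.
$$

Divide by $c(M)^2/M$, using $n\sim\log M/\log2$.

**Volume sampling.** By (4), the expected error is $(M+1)s_{M+1}/s_M$. After normalization, the numbers $s_nu^{2n}$ form the law of a sum of independent Bernoulli variables. Its mean is

$$\sum_i\frac{u^2\lambda_i}{1+u^2\lambda_i}\sim\frac\pi2\,c(u)u .$$

Such a law is unimodal, with its mode within one of its mean [15]. Hence $s_M/s_{M+1}\sim(2M/(\pi c(M)))^2$, which gives the ratio $\pi^2/4$.

**Dimension one.** For the bridge, $E(X)$ is one sixth of the sum of the squared gaps. Thus $E_M=1/(6(M+1))$, whereas $\tau_M\sim1/(\pi^2M)$.
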